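# Encode Rows, Not Entries: Ozaki II with the Work of 48 FP4 or 24 FP8 GEMMs at $K=2^{14}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki scheme II forms the integer product behind an FP64 matrix product exactly from low-precision GEMMs. At inner dimension $K=2^{14}$ the best known schemes take 59 GEMMs in FP4 and 30 in FP6 or FP8. The count 59 is certified least, on a stated range of moduli, for configurations that encode each entry separately. We encode several entries of a row together and let the GEMMs differ in depth, that is, in inner dimension. At the same $K$ and with the same exact accumulators, we prove that there are schemes with 48 FP4 GEMMs of total depth below $47.9K$, with 22 FP6 or FP8 GEMMs of total depth below $23.6K$, and with 15 INT8 GEMMs of total depth below $15.33K$. If every depth must equal $K$, then 56 FP4 GEMMs suffice. These schemes are exact on every pair of integer operands, but their encoders come from an existence proof. An explicit FP4 scheme, on blocks of at most six entries, takes 55 GEMMs of total depth $57K$.

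## I. Introduction

The fastest matrix units of recent GPUs multiply floats of eight bits or fewer. Ozaki II [4] makes such units usable for FP64 by computing an integer product modulo several coprime moduli. Its FP8 version takes 42 GEMMs at $K=2^{14}$ [5], [1]. Its first FP4 version takes 75 [3], which AWE [2] lowers to 59.

Mazumder, Calotoiu and Hoefler [1] place these schemes in one family and optimize over it. They obtain 30 GEMMs in FP6 and FP8, 59 in FP4 and 16 in INT8, the lowest counts we know of. They prove that 16 is least in the family. They also prove that 59 is least when each modulus is at most 474 or is a prime up to 246,568,393.

In that family a stored value depends on one matrix entry. This is expensive when a format narrowly misses a modulus. FP4 meets 15 of the 17 classes modulo 17, yet the two missing classes raise the cost of that modulus from one GEMM to three.

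We remove this restriction. An encoded row gets a few spare coordinates, and a codeword is added to it so that every coordinate lands in the format. Columns use a second code, chosen so that both codewords drop out of every inner product. Modulus 17 then takes about 1.1 times the work of one GEMM. Our 48-GEMM scheme uses no modulus above 89, so its moduli lie inside the range certified in [1].

### A. Contributions

1. A construction for any alphabet. If it meets $\sigma>\sqrt p$ classes modulo a prime $p$, then an inner product of length $n$ modulo $p$ is a single inner product over the alphabet, of length $n\ln p/\ln(\sigma^2/p)+O(\log n)$.
2. Schemes at $K=2^{14}$ with both fewer GEMMs and fewer multiply-adds than those of [1], in FP4, FP6, FP8 and INT8 (Theorem 7). One FP4 scheme is explicit, and the other schemes are proved to exist.
3. Lower bounds for the enlarged family. In particular, the INT8 scheme is within 1.4% of the least cost of any block configuration.

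## II. Background

### A. Emulation Problem

We use the setting of [1]. Scaling and truncation turn the FP64 operands into integer matrices $A'$ of size $M\times K$ and $B'$ of size $K\times N$, with entries of magnitude below $2^{53}$. The task is to form $A'B'$ exactly.

A format's **alphabet** $S$ is its set of values, scaled to integers:

- E2M1 (FP4): $\{0,\pm1,\pm2,\pm3,\pm4,\pm6,\pm8,\pm12\}$.
- E2M3 (FP6): the integers of magnitude at most 16, the even ones up to 32 and the multiples of four up to 60. The alphabet of E4M3 (FP8) contains this one.
- INT8: $\{-128,\dots,127\}$.

As in [1], the accumulator is assumed exact up to $\Lambda=2^{24}$ for the floats and $\Lambda=2^{31}-1$ for INT8. A GEMM entry $\langle x,y\rangle=\sum_h x_hy_h$ is therefore exact, in any order of summation, when

$$\sum_h |x_hy_h|\le\Lambda. \tag{1}$$

### B. Entrywise Ozaki II

The Chinese Remainder Theorem (CRT) recovers $A'B'$ from its residues modulo pairwise coprime moduli whose product $P$ satisfies

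$$P>2K(2^{53}-1)^2. \tag{2}$$

At $K=2^{14}$ it suffices that $P>2^{121}=2.658\ldots\times10^{36}$.

An **entrywise form** of rank $q$ modulo $m$ consists of tables $\alpha_k,\beta_k:\mathbb Z/m\to S$ and integer weights $\lambda_k$ with $\sum_{k=1}^q\lambda_k\alpha_k(a)\beta_k(b)\equiv ab\pmod m$. It gives $A'B'\bmod m$ in $q$ GEMMs [1, §III-A]. Rank one is available when $S$ meets every class, as E2M1 does modulo 5, 7, 8, 9, 11 and 13.

We use two published facts about E2M1 [2, §V-C].

- **(F1)** There is an entrywise form of rank three modulo each of the eleven primes from 43 to 89.
- **(F2)** Modulo 149, 151 and 157, every class is $c_0+wc_1$ with $c_0,c_1\in S$, where $w=34$, $35$ and $24$ respectively. Multiplying out gives a form of rank four with weights $1,w,w,w^2$.

## III. A Family of Block Schemes

This section defines the schemes and their cost (III-A) and builds three kinds of forms (III-B to III-D). It then adds a channel that relaxes (2) (III-E) and proves lower bounds (III-F).

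### A. Block Forms and Their Cost

A **scheme** applies fixed maps to each row of $A'$ and each column of $B'$, one row or column at a time. It issues $G$ GEMMs over $S$, of shapes $M\times d_k\times N$, whose **depths** $d_k$ do not depend on the operands. It recovers entry $(i,j)$ of $A'B'$ from entry $(i,j)$ of the $G$ outputs. With $L=\sum_k d_k$, its **cost** is

$$Q=\max\{G,\;L/K\}.$$

A scheme of cost $Q$ thus has no more output arrays, multiply-adds or stored operand values than $Q$ GEMMs of depth $K$. On the configurations of [1], $Q$ is the GEMM count used there.

A **block form** of length $n$ modulo $m$ consists of maps $\alpha_k,\beta_k:(\mathbb Z/m)^n\to S^{r_k}$ and integer weights $\lambda_k$ such that

$$\sum_k\lambda_k\langle\alpha_k(a),\beta_k(b)\rangle\equiv\langle a,b\rangle\pmod m\quad\text{for all }a,b. \tag{3}$$

Its **rate** is $\sum_k r_k/n$. Entrywise forms are the case $n=r_k=1$.

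To apply a block form, pad each row and column with zeros and cut it into blocks of length $n$. For each $k$, concatenate the images of the blocks. This gives one GEMM of depth $r_k\lceil K/n\rceil$ for each $k$. By (3), the weighted sum of the outputs is congruent to $A'B'$ modulo $m$.

A modulus with a form is a **channel**. A **block configuration** is a scheme made of channels at pairwise coprime moduli satisfying (2).

### B. Forms Built from a Common Shift

Let $p>n+1$ be prime. On $\mathbb F_p^{n+2}$ put

$$[x,y]=\sum_{h=1}^{n+1}x_hy_h-(n+1)\,x_{n+2}\,y_{n+2}.$$

The all-one vector $\mathbf 1$ has $[\mathbf 1,\mathbf 1]=0$. For $a,b\in\mathbb F_p^n$, the vectors

$$\tilde a=\Big(a,\;-\sum_h a_h,\;0\Big),\qquad \tilde b=\Big(b,\;0,\;(n+1)^{-1}\sum_h b_h\Big)$$

are orthogonal to $\mathbf 1$ and satisfy $[\tilde a,\tilde b]=\langle a,b\rangle$. Hence

$$[\tilde a+s\mathbf 1,\;\tilde b+t\mathbf 1]=\langle a,b\rangle\quad\text{for all }s,t\in\mathbb F_p. \tag{4}$$

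Each side may choose its shift without knowing the other's.

**Proposition 1.** *Over E2M1, (4) gives block forms with $(p,n)=(17,6)$, $(19,3)$ and $(23,2)$. Each issues two GEMMs, and their rates are $4/3$, $5/3$ and $2$. A block is encoded by trying at most $p$ shifts.*

*Proof.* A vector orthogonal to $\mathbf 1$ is a shift of some $(u_1,\dots,u_{n+1},0)$ with $\sum u_h\equiv0$. We must find a shift $s$ that moves all of these coordinates into $S\bmod p$.

*Modulo 17*, $S$ misses only $\pm7$. The eight coordinates exclude at most 16 of the 17 shifts.

*Modulo 19*, $S$ misses $\{\pm5,\pm9\}=5E$, where $E=\{\pm1,\pm2\}$. If all shifts were excluded, five translates of $E$ would cover $\mathbb F_{19}$. Their sizes sum to 20, so one point would be covered twice and all others once. Some translate $c+E$ would then meet no other. But $c$ lies in another translate $c'+E$, so $c-c'\in E\subset E-E$, and the two translates meet. This is a contradiction.

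*Modulo 23*, $S$ is $\{0,\pm1,\pm2,\pm3,\pm4,\pm6,\pm8,\pm11\}$. Take $u_1,u_2,u_3\in[-11,11]$. We may permute them and negate all three, so their sum is 23 or 0.

If the sum is 23, all three are positive, and $s=-8$ works unless one of them is 1 or 3. The remaining triples $(1,11,11)$, $(3,9,11)$ and $(3,10,10)$ take $s=0$, $-3$ and $-2$.

If the sum is 0, we may write the triple as $(u,v,-w)$ with $0\le u\le v$ and $w=u+v\le11$. The following shifts put $s$, $s+u$, $s+v$ and $s-w$ in $S\bmod 23$.

| $w$ | shift $s$ |
|---|---|
| 0 to 4 | $0$ |
| 5 | $-1$ |
| 6 | $-2$ |
| 7, 8 | $-4$ |
| 9 | $-2$ if $u=1$, otherwise $-6$ |
| 10 | $-2$ if $u$ is even, otherwise $-1$ |
| 11 | $0$ if $u=0$, $-4$ if $u=1$, otherwise $-6$ |

∎

*Example 1.* Modulo 23, no entry of $a=(5,7)$ or $b=(9,5)$ has an E2M1 representative. The shifts $s=-8$ and $t=3$ store them as $(-3,-1,3,-8)$ and $(12,8,3,0)$. The form returns $-35$, which is congruent to $\langle a,b\rangle=80$.

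### C. Forms Built from Two Covering Codes

We now replace the single shift by a long code. Write $R=\mathbb Z/m$. Call $X\subseteq R^r$ **$\delta$-spread** if it supports a distribution such that two independent samples $\xi,\xi'$ satisfy

$$\Pr[\xi\equiv\xi'\ (\mathrm{mod}\ f)]\le 2f^{-(1-\delta)r}\quad\text{for every divisor }f>1\text{ of }m. \tag{5}$$

Put $j=\lceil\log_2(r\log_2m)\rceil$. The next lemma adapts the classical existence argument for linear covering codes [8] to such sets.

**Lemma 2.** *Let $X$ be $\delta$-spread and $z\ge\delta r+j+16$. The span $Z$ of $z$ independent uniform vectors of $R^r$ satisfies $X+Z=R^r$, except with probability at most $19/64$.*

*Proof.* Let the first $z_0=\lceil\delta r\rceil+15$ vectors be the rows of $\Gamma$. Let $\pi$ be the distribution in (5), and take an independent uniform $v\in R^r$. The variable

$$F=m^{r-z_0}\sum_{t\in R^{z_0}}\pi(v+t\Gamma)$$

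has mean 1.

For a pair $t,t'$, let $f$ be the gcd of $m$ and the entries of $t-t'$. Then $(t-t')\Gamma$ is uniform on $fR^r$, which has $(m/f)^r$ elements. So

$$\mathbb E\big[\pi(v+t\Gamma)\,\pi(v+t'\Gamma)\big]=m^{-2r}f^{\,r}\Pr[\xi\equiv\xi'\ (\mathrm{mod}\ f)].$$

A given $f$ arises for at most a fraction $f^{-z_0}$ of the pairs. The pairs with $f=1$ contribute at most 1 to $\mathbb EF^2$. By (5),

$$\Pr[F=0]\le\operatorname{Var}F\le\sum_{f\ge2}2f^{-15}\le2^{-13}.$$

Let $D_i$ be the set of points outside $X$ plus the span of the first $z_0+i$ vectors, and let $\varepsilon_i=|D_i|/m^r$. If $v\in D_0$ then $F=0$, so $\mathbb E\varepsilon_0\le2^{-13}$. By Markov's inequality, $64\varepsilon_0\le1/2$ except with probability at most $1/64$.

If the next vector is $g$, then $D_{i+1}\subseteq D_i\cap(D_i+g)$. Given the earlier vectors, this intersection has expected density $\varepsilon_i^2$. Hence $64\varepsilon_{i+1}\le(64\varepsilon_i)^2$ except with probability at most $1/64$.

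This settles the case $j\le18$. Outside an event of probability $(j+1)/64\le19/64$, we have $64\varepsilon_j\le2^{-2^j}\le m^{-r}$, so $D_j$ is empty.

For $j>18$, apply Markov's inequality at step $i$ with the factor $2^{i+4}$ in place of 64. These steps fail with total probability at most $1/8$. If none fails, $\eta_i=2^{i+5}\varepsilon_i$ satisfies $\eta_{i+1}\le\eta_i^2$. Also $\eta_0\le1/4$ except with probability at most $1/64$. Again $\varepsilon_j<m^{-r}$, and the total failure probability is at most $9/64$. ∎

**Theorem 3.** *Let $r=n+2z$ with $z\ge\delta r+j+16$, and let $X,Y\subseteq R^r$ be $\delta$-spread. There are maps $\alpha:R^n\to X$ and $\beta:R^n\to Y$ with $\langle\alpha(a),\beta(b)\rangle=\langle a,b\rangle$ for all $a,b\in R^n$.*

*Proof.* Take $U$ uniform in $\mathrm{GL}_r(R)$ and put $V=(U^{-1})^{\top}$, which is also uniform.

Call a $z\times r$ matrix full if it has rank $z$ modulo every prime dividing $m$. The full matrices are those that extend to invertible ones, so $\mathrm{GL}_r(R)$ acts transitively on them. Any $z$ prescribed rows of $U$, or of $V$, therefore form a uniform full matrix.

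Independent uniform rows are full with probability at least $1-\sum_{p\mid m}p^{z-r}>9/10$. Conditioning on this raises the failure probability in Lemma 2 to at most $\frac{19}{64}\cdot\frac{10}{9}<\frac12$.

Let $Z_A$ be the span of rows $n+1,\dots,n+z$ of $U$, and $Z_B$ the span of the last $z$ rows of $V$. By the union bound, some $U$ has both $X+Z_A=R^r$ and $Y+Z_B=R^r$. Fix it. For each $a$ and each $b$ we can then choose $s(a),t(b)\in R^z$ with

$$\alpha(a)=(a,s(a),0)\,U\in X,\qquad \beta(b)=(b,0,t(b))\,V\in Y.$$

Since $UV^{\top}=I$, their inner product is $\langle a,b\rangle$. ∎

For $0\le\delta<1/2$ write $\kappa=1/(1-2\delta)$. The condition on $z$ reads $r\ge\kappa(n+2j+32)$, so $r=\kappa n+O(\log n)$ suffices for fixed $m$ and $\delta$.

At $n=K=2^{14}$, take for $r$ the least even integer at least $\kappa(K+68)$. Then

$$r<\kappa(K+70)<1.0043\,\kappa K. \tag{6}$$

This choice is valid whenever $\kappa\log_2m\le15$, because then $r\log_2m\le2^{18}$ and $j\le18$. Every use below meets that condition.

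To obtain spread sets, choose a distribution on a subset $S'\subseteq S$ whose members are distinct modulo $m$. For independent samples $s,s'$, put

$$\chi(f)=f\Pr[s\equiv s'\ (\mathrm{mod}\ f)].$$

If $\chi(f)\le f^\delta$ for every divisor $f>1$ of $m$, the product distribution shows that $(S')^r$ is $\delta$-spread. Theorem 3 then gives a **coded channel**, which is a single GEMM of depth $r$.

For the uniform distribution on $\sigma>\sqrt m$ values, $\chi(m)=m/\sigma$. This gives

$$\delta=1-\frac{\ln\sigma}{\ln m},\qquad \kappa=\frac{\ln m}{\ln(\sigma^2/m)}. \tag{7}$$

At a prime $m$ nothing else needs checking. At a composite we also check the proper divisors. There it helps that $\chi(f)\le\chi(f')$ when $f\mid f'$, by Cauchy–Schwarz.

### D. Forms Built from Cells

Over E2M1 the rate (7) exceeds 3 from $m=59$ on. For primes of about this size we also use the additive structure of $S$. A **cell** is a member of

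$$C=\{x\in S^4:\ x_1+x_2+x_3+x_4=0\}.$$

**Lemma 4.** *Let $S$ be E2M1 and $p>24$ a prime. There are weights $\lambda_1,\dots,\lambda_4$ and maps $\varphi,\psi:C\to\mathbb F_p^2$ with*

$$\sum_k\lambda_kx_ky_k\equiv\langle\varphi(x),\psi(y)\rangle\pmod p\quad\text{for all }x,y\in C,$$

*such that each of $\varphi(C)$ and $\psi(C)$ has size at least*

$$\tau_p=1735-\left\lfloor\frac{1\,140\,831}{p^2-3p+3}\right\rfloor.$$

*Proof.* Let $\nu_k(s)$ count the ordered $k$-tuples from $S$ with sum $s$. It is an even function of $s$. The nonzero values of $\nu_2$ at $s\ge0$ are:

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 18 | 20 | 24 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\nu_2$ | 15 | 8 | 11 | 8 | 11 | 8 | 9 | 6 | 7 | 6 | 6 | 4 | 5 | 2 | 4 | 2 | 3 | 2 | 2 | 1 |

At $s=0,1,2,3,4,6,8,12$, the sum $\nu_3(s)=\sum_{u\in S}\nu_2(s-u)$ equals $133,120,132,118,126,118,108,79$. Thus $|C|=\sum_s\nu_2(s)^2=1735$. The number of ordered pairs of cells that agree

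- in one prescribed position is $\sum_{s\in S}\nu_3(s)^2=204\,595$;
- in two prescribed positions is $\sum_s\nu_2(s)^3=15\,837$;
- in three or four prescribed positions is $1735$.

By inclusion–exclusion, the number of unordered pairs that differ in all four positions is

$$\tfrac12\big(1735^2-4\cdot204\,595+6\cdot15\,837-3\cdot1735\big)=1\,140\,831.$$

There are $(p-1)(p^2-3p+3)$ vectors $g\in(\mathbb F_p^\times)^4$ with coordinate sum zero. Say that two distinct cells collide under $g$ if their difference is a multiple of $g$ modulo $p$. Members of $S$ are distinct modulo $p$, so colliding cells differ in all four positions. Each such pair collides under exactly $p-1$ vectors $g$. By averaging, some $g$ has at most $1735-\tau_p$ colliding pairs. The cells then occupy at least $\tau_p$ cosets of the line $\mathbb F_pg$.

Put $\lambda_k=g_k^{-1}$. Under the nondegenerate form $\sum_k\lambda_kx_ky_k$, the hyperplane $g^\perp$ is $\{x:\sum_kx_k=0\}$. It contains $g$ and every cell. The form descends to a nondegenerate form on the plane $g^\perp/\mathbb F_pg$. Let $\varphi$ give coordinates in a basis of this plane, and $\psi$ in the dual basis. ∎

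Suppose $\tau_p>p$. The sets $X=\varphi(C)^{r/2}$ and $Y=\psi(C)^{r/2}$ are $\delta$-spread under their uniform distributions, with $\delta$ and $\kappa$ given by (7) at $\sigma^2=\tau_p$. Apply Theorem 3, and store each coordinate pair as a cell that maps to it. GEMM $k$ takes the $k$th value of each of the $r/2$ cells and has weight $\lambda_k$. The resulting **cell channel** has four GEMMs of total depth $2r$.

### E. A Leading Channel

One GEMM on the leading digits of the operands narrows the range that the CRT must resolve.

**Lemma 5.** *Let $K=2^{14}$ and $K-6\le d\le K$. With one extra E2M1 GEMM of depth $d$, condition (2) can be replaced by $P>2^{118.76}$.*

*Proof.* For an entry $a$, let $\hat a\in[-4,4]$ be an integer nearest to $9a/2^{54}$. Then $|a/2^{53}-2\hat a/9|\le1/9$ and $|2\hat a/9|\le8/9$, so

$$\Big|\frac{ab}{2^{106}}-\frac{4\hat a\hat b}{81}\Big|\le\frac19+\frac8{81}=\frac{17}{81}.$$

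A GEMM of these digits over the first $d$ terms places each entry of $A'B'$ in a known interval of width

$$2^{107}\big(17d/81+K-d\big)<3444\cdot2^{107}<2^{118.76}.$$

That interval contains at most one integer of each class modulo $P$. ∎

### F. Bounding the Rate from Below

The counting bound and the prime bound of [1, §III-F] have counterparts for block forms.

**Proposition 6.** *A block form modulo $m$ has rate at least $\ln m/\ln|S|$. Hence a block configuration has $L/K\ge\ln P/\ln|S|$. Modulo a prime $p$, the rate is also at least $2\ln p/\ln|S|-1$.*

*Proof.* Discard GEMMs whose weight is zero modulo $m$. Let $\alpha(a),\beta(b)\in S^r$ be the concatenated encodings. By (3), $\alpha(a)\bmod m$ determines $\langle a,b\rangle$ for all $b$, and so determines $a$. The same holds for $\beta$. Thus $m^n\le|S|^r$. Summing over the channels gives the bound on $L/K$.

At a prime, let $W_A,W_B\subseteq\mathbb F_p^r$ be the spans of the two sets of encodings. The weighted form is nondegenerate on $\mathbb F_p^r$, and by (3) it has rank $n$ on $W_A\times W_B$. Sylvester's inequality gives $\dim W_A+\dim W_B\le r+n$. One of the spans therefore has dimension $d\le(r+n)/2$. Its vectors are determined by some $d$ coordinates, so $p^n\le|S|^d$. ∎

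*Example 2.* Over E2M1, the infimum of the rates modulo 17 lies between 1.092 and 1.097. Modulo 19 it lies between 1.174 and 1.192.

## IV. Instantiation

**Theorem 7.** *Let $K=2^{14}$, and let GEMMs be exact under (1). For each row of Table I there is a scheme with the stated parameters that returns $A'B'$ exactly, for all $M,N$ and all integer operands with entries of magnitude below $2^{53}$. Every INT8 block configuration at this $K$ has cost above $15.12$.*

**Table I.** Schemes at $K=2^{14}$. The schemes of [1] have $G=L/K$.

| Alphabet | Cost in [1] | GEMMs $G$ | Total depth $L/K$ | Encoder |
|---|---|---|---|---|
| E4M3, E2M3 | 30 | 22 | $<23.6$ | proved to exist |
| E2M1 | 59 | 48 | $<47.9$ | proved to exist |
| E2M1, every depth $K$ | 59 | 56 | $56$ | proved to exist |
| E2M1, blocks of length $\le6$ | 59 | 55 | $57$ | explicit |
| INT8 | 16 | 15 | $<15.33$ | proved to exist |

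The rest of this section is the proof. Write $p\#$ for the product of the primes up to $p$. Tabulated rates are rounded up. Each channel has at most four outputs and a modulus of at most 317. Reducing outputs and weights before combining them therefore keeps the weighted sum below $4\cdot317^2<2^{24}$.

### A. FP8 and FP6: E4M3 and E2M3

It suffices to treat E2M3. Let $S_\rho$ be its values of magnitude at most $\rho$.

*Rank-one channels.* The set $S_{32}$ meets every class modulo 32. It also meets every class modulo an odd $m\le49$, since an odd $c$ with $17\le c<m/2$ is represented by the even number $c-m\ge-32$. We take rank-one forms at the twelve moduli

$$13,\ 17,\ 19,\ 23,\ 29,\ 31,\ 32,\ 37,\ 41,\ 43,\ 47,\ 49.$$

They satisfy (1), since $32^2K=2^{24}$.

*Coded channels.* Odd members of $S$ have magnitude at most 15. So the members of $S_\rho$ are distinct modulo any odd $m>\rho+15$. We take ten coded channels, each with the uniform distribution on $S_\rho$ and $\sigma=|S_\rho|$.

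| $m$ | 53 | 59 | 61 | 67 | 71 | 73 | 79 | 81 | 121 | 125 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho$ | 36 | 40 | 44 | 48 | 52 | 56 | 56 | 56 | 56 | 56 |
| $\sigma$ | 51 | 53 | 55 | 57 | 59 | 61 | 61 | 61 | 61 | 61 |
| $\kappa$ | 1.020 | 1.056 | 1.054 | 1.084 | 1.096 | 1.092 | 1.135 | 1.149 | 1.400 | 1.423 |

The squared class sizes of $S_{56}$ sum to 1241, 153, 351 and 165 modulo 3, 27, 11 and 25. The proper divisors therefore pass:

- At $m=81$: $\chi(3)<1.001<3^\delta$ and $\chi(9)\le\chi(27)<1.12<9^\delta$.
- At $m=121$: $\chi(11)<1.04<11^\delta$.
- At $m=125$: $\chi(5)\le\chi(25)<1.11<5^\delta$.

*Accumulation.* In these ten channels we apply Theorem 3 to the smaller sets

$$X=Y=\{x\in S_\rho^r:\ \|x\|_2^2\le1024K\}.$$

Cauchy–Schwarz then gives (1). It remains to see that these sets are $\delta$-spread.

A uniform value of $S_\rho$ has mean square below 644, and $r<1.43K$ by (6). For uniform $x\in S_\rho^r$, the squared norm thus has mean below $921K$ and variance below $56^2\cdot921K$. By Chebyshev's inequality it exceeds $1024K$ with probability below 0.02. Conditioning both samples on $X$ multiplies each collision probability by at most $0.98^{-2}<2$, so (5) holds.

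*Totals.* The 22 moduli are pairwise coprime, and

$$P=831\,600\cdot79\#>2.67\times10^{36}>2^{121}.$$

Each channel is one GEMM. The tabulated rates sum to 11.509, so $L/K<12+1.0043\cdot11.509<23.6$.

### B. FP4: E2M1

Every GEMM here has depth below $2.5K$. Condition (1) holds because $12^2\cdot2.5K<2^{24}$.

**48 GEMMs.** Take rank-one forms at 7, 9, 11 and 13, and the forms (F1) at 79, 83 and 89. These are 13 GEMMs of depth $K$. Add eleven coded channels:

| $m$ | 16 | 17 | 19 | 23 | 25 | 29 | 31 | 37 | 41 | 43 | 47 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa$ | 1.276 | 1.097 | 1.192 | 1.375 | 1.465 | 1.644 | 1.733 | 2.001 | 2.182 | 2.273 | 2.459 |

Except modulo 16, the fifteen values of $S$ are distinct, as the table of $\nu_2$ shows. We use (7) with $\sigma=15$. At $m=25$, the classes modulo 5 have sizes $1,3,3,4,4$, so $\chi(5)=17/15<\sqrt{5/3}=5^\delta$.

At $m=16$, give probability $4/52$ to each of $0,\pm2,\pm4,\pm6,8$ and $5/52$ to each of $\pm1,\pm3$. Then $\chi(2)=\chi(4)=\chi(8)=178/169$ and $\chi(16)=228/169$. Define $\delta$ by $16^\delta=228/169$. Then $2^\delta>1.07>178/169$ and $\kappa<1.276$.

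Finally add six cell channels:

| $p$ | 53 | 59 | 61 | 67 | 71 | 73 |
|---|---|---|---|---|---|---|
| $\tau_p$ | 1305 | 1391 | 1413 | 1470 | 1499 | 1512 |
| $2\kappa$ | 2.479 | 2.581 | 2.617 | 2.723 | 2.796 | 2.832 |

The moduli are 16, 9, 25 and the primes from 7 to 89, so

$$P=120\cdot89\#>2.85\times10^{36}>2^{121}.$$

The scheme issues $13+11+6\cdot4=48$ GEMMs. The two rows of rates sum to 18.697 and 16.028. By (6),

$$L/K<13+1.0043\,(18.697+16.028)<47.9.$$

**56 GEMMs of depth $K$.** We need one more coded channel, at $m=32$. Give each even value of $S$ probability $4/64$ and each odd value $5/64$. At $f=2,4,8,16,32$, $\chi(f)$ is then below $1.15$, $1.22$, $1.23$, $1.46$ and $2.16$. So $\delta=0.23$ works, and $\kappa<1.86$.

The coded channels at 17, 19, 23, 25, 29, 31 and 32 all have depth below $2K$. Pad each with zeros and split it into two GEMMs of depth $K$. Add the rank-one forms at 7, 9, 11 and 13, all eleven forms (F1), and the form (F2) at 157.

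These moduli have $\log_2P>118.82$, so Lemma 5 applies with $d=K$. The count is $14+4+33+4+1=56$.

**An explicit scheme.** Take the following channels. In (F2), the two products of weight $w$ are concatenated into one GEMM.

| Channels | Form | GEMMs | Depth |
|---|---|---|---|
| 5, 7, 8, 9, 11, 13 | rank one | 6 | $6K$ |
| 17, 19, 23 | Proposition 1 | 6 | $8\lceil K/6\rceil+5\lceil K/3\rceil+2K=5K+6$ |
| primes from 43 to 89 | (F1) | 33 | $33K$ |
| 149, 151, 157 | (F2) | 9 | $12K$ |
| leading | Lemma 5 | 1 | $K-6$ |

Here $\log_2P>119.15$, which suffices by Lemma 5. The totals are $G=55$ and $L=57K$.

### C. INT8

Take rank-one forms at 247, 251, 253, 255 and 256. Take coded channels with $\sigma=256$ at

$$257,\ 259,\ 263,\ 269,\ 271,\ 277,\ 281,\ 283,\ 293,\ 317.$$

The only composite among these ten is $259=7\cdot37$. There $\chi(7)=1+12/2^{16}$ and $\chi(37)=1+102/2^{16}$, and both are below $1.004<7^\delta$.

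The fifteen moduli are pairwise coprime, and $P>2.01\cdot256^{15}>2^{121}$. The ten rates (7) sum to less than 10.285, so

$$L/K<5+1.0043\cdot10.285<15.33.$$

Every depth is below $1.1K$, and $128^2\cdot1.1K<2^{31}-1$ gives (1).

Conversely, (2) and Proposition 6 give $L/K\ge(\log_2P)/8>15.12$ for every INT8 block configuration. This completes the proof of Theorem 7. ∎

## V. Related Work

### A. The Ozaki Schemes

The closest work is [1]. Its alphabets, forms, channels and accumulator model are the ones we extend. AWE [2] supplies the forms (F1) and (F2). A cell is a four-term analogue of the Karatsuba triple $(c_0,c_1,c_0+c_1)$ used in [1], [2] and [5]. It carries two terms of an inner product where the triple carries one. The certificates of [1] concern entrywise tables and are consistent with Theorem 7.

### B. Coding Theory

Adding a codeword to avoid forbidden symbols comes from coding for defective memories [6]. The all-one shift, with the union bound we use modulo 17, appears in the work of Wachter-Zeh and Yaakobi [7].

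Lemma 2 first covers almost every point and then squares the uncovered fraction with each new generator. That method goes back to Cohen, Delsarte and Piret, and Blinovsky; see [8]. The pair of orthogonal codes in Theorem 3 has the algebraic structure of a Calderbank–Shor–Steane code [9]. Our addition is to combine these tools so that two independently masked operands can be multiplied without being decoded.

### C. Exact Integer Products

IM-Unpack [10] also enlarges matrices to handle out-of-range entries, by an amount that depends on the data. Our depths are fixed in advance. Compressed modular multiplication [11] treats the opposite regime, in which several residues fit in one word. Combining an approximate value with its residues, as in Lemma 5, is a standard device in exact computation.

## VI. Limitations

### A. The Long Encoders Are Not Known to Be Efficient

Theorem 3 yields fixed maps that work on every input, but the only evaluation method it supplies is exhaustive search. Like the objective of [1], our cost leaves out encoding. The four schemes that use Theorem 3 bound the GEMM work and are not practical algorithms as they stand. The explicit scheme needs only small tables and at most 23 trial shifts per block. We have not implemented or timed any of the schemes.

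### B. The Float Costs Are Not Proved Least

For FP4 block configurations on arbitrary moduli, the counting bound of Proposition 6 gives only $Q>30.9$. We also leave open whether 59 is least among entrywise configurations on all moduli.

### C. Exactness Concerns the Integer Product

The conversion from FP64 to $A'$ and $B'$ truncates, as in [1]. The schemes return the same $A'B'$ as those of [1], provided the hardware accumulates exactly under (1).

## VII. Conclusion

Encoding entries together lets a modulus cost a fractional number of GEMMs. At $K=2^{14}$, with exact accumulation and with encoding left out of the cost, this lowers the cost of Ozaki II from 59 to 48 in FP4, from 30 to below 23.6 in FP6 and FP8, and from 16 to below 15.33 in INT8. Explicit forms on at most six entries, with one leading channel, reach 57 in FP4. Finding fast encoders at the rates of Theorem 3 remains open.
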